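# A Short Soundness Proof for Gradient Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Gradient inference*, due to Arya, Huot, Schauer, Lew, and Saad, turns a higher-order probabilistic program into an estimator for the gradient of its expected value. Their main theorem says that the estimator is unbiased, provided that the primitives involved are soundly coupled and seeded, that inference and differentiation are sound, and that the expectations exist. This article gives a short, self-contained proof for the whole language, with primitives of arbitrary type. The original argument constructs proof values rule by rule in two inductions over probabilistic programs. We use one induction over the pure λ-calculus and one calculation with Fubini's theorem. The merge operation for conditionals is itself a program, so its proof values come from the same two facts.

## 1 Introduction

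Let $t$ be a probabilistic program that takes a parameter $\theta\in\mathbb R^n$ and returns a random real number, with expected value

$$\ell(\theta):=\int x\;[\![t]\!](\theta)(\mathrm dx).$$

The GradInf system of Arya et al. [1] estimates $\nabla\ell(\theta)$ in four stages. It couples the runs of $t$ at $\theta$ and $\theta+\varepsilon$, fixes some random choices with a seed, applies probabilistic inference to the others, and differentiates in $\varepsilon$. Theorem 4 of [1] states that the result is unbiased if the primitives, the inference algorithm, and the differentiation procedure are sound.

### 1.1 The Challenge of Proving Soundness

The difficulty is to show that the coupled and seeded program has the right marginals. Programs can pass around functions, measures, and measures on functions. The two runs can take different branches of a conditional. Seeding also introduces two further representations of randomness.

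The proof in [1, Appendices D–F], the only earlier one known to us, uses two proof-relevant logical relations. Each has its own induction on typing derivations. Return and bind are verified three times, and conditionals require an additional family of operators that merge proof values.

### 1.2 Our Approach

We keep the two relations, since the hypotheses of the theorem are stated in terms of them. We treat every construct outside the pure λ-calculus as a constant, and rely on two observations.

- **(O1)** Apart from a normalization condition, all probabilistic clauses of both relations consist of equations of a single form: the law of one computation pushes forward to the law of another. Return and bind preserve every such equation for the same reason.
- **(O2)** The merge at a compound type is a program in the merges at smaller types. It is therefore covered by the general lemma about programs.

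### 1.3 Contributions

- **Proof**: We prove [1, Theorem 4] as Theorem 3 below, with no restriction on programs or on the types of primitives. We take only definitions from [1]. Appendices A–D contain the whole argument.
- **Statement**: The seeding hypothesis must cover the primitives of the *coupled* program. The proof in [1] uses it in that form, although the printed statement names the input program. Remark 1 shows that the distinction matters.

## 2 Overview of the Proof

**Step 1: Reducing to Constants.** A closed term respects a logical relation if its constants do (Lemma 1). No probability is involved.

**Step 2: Comparing Laws.** One calculation handles return and bind in both relations (Lemma 2).

**Step 3: Running the Merge.** At base types, the merge combines the first run of one value with the second run of another. Steps 1 and 2, applied to the defining equations of the merge, extend this description to all types (Lemma 3).

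**Step 4: Taking Expectations.** The remaining constants are immediate, so both relations hold for whole programs (Theorems 1 and 2). At the type of $t$, they say that the inference target has marginals $[\![t]\!](\theta)$ and $[\![t]\!](\theta+\varepsilon)$. We subtract and differentiate.

| Task | Proof in [1] | This proof |
|---|---|---|
| Terms | Two inductions, each with probabilistic cases | One induction, with none |
| Return and bind | Six cases, covering nine marginal equations | One equation |
| Conditionals | A second merge on proof values, to be checked against the first | Lemma 1 applied to the merge, type by type |

## 3 Core Language and Logical Relations

**Denotational Model.** A *space* is a quasi-Borel space, and a *map* is a morphism of such spaces. We use two standard facts.

- **(F1)** Spaces form a cartesian closed category with coproducts, and maps are functions [2, Propositions 16–18]. Hence tupling, abstraction, application, and Boolean case distinction produce maps from maps. A subset of a space inherits the random elements that lie in it, and a map with values in the subset is a map into it.
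- **(F2)** Measures form a strong commutative monad $(P,\delta,\gg\!=)$ on spaces [3]. Thus $\delta$ and $\gg\!=$ are maps, the monad laws hold, and independent draws may be exchanged. A measure is determined by its integrals, and integration against $\mu\gg\!=k$ is iterated integration. In particular, an unused draw from a measure of mass one may be deleted.

We write $h_*\mu$ for a pushforward and $\{x\leftarrow\mu;\ k(x)\}$ for $\mu\gg\!=k$. The expression $b\,?\,x:y$ is the ordinary conditional.

**Syntax.** The language $\lambda_P$ has base types $\sigma\in\{\mathsf{Bool},\mathsf{Int},\mathsf{Real},\mathsf{Unit}\}$, products, function types, and types $\mathsf{Prob}\,\tau$. The language $\lambda_{PP}$ adds $\mathsf{Residual}\,\tau$ and $\mathsf{PProb}\,\tau$.

We regard both as simply typed λ-calculi with pairs and constants. To do so, read $\mathbf{let}\ x=u;\,v$ as $(\lambda x.v)\,u$, and read $x\leftarrow u;\,v$ as $\mathsf{bind}(u,\lambda x.v)$. The constants of $\lambda_P$ are the literals $c$, the primitives $p:\tau_p$ of arbitrary $\lambda_P$ type, and, for $T=\mathsf{Prob}$,

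$$\mathsf{if}:\mathsf{Bool}\times\tau\times\tau\to\tau,\qquad \mathsf{return}:\tau\to T\tau,\qquad \mathsf{bind}:T\tau\times(\tau\to T\tau')\to T\tau'.$$

The language $\lambda_{PP}$ also has $\mathsf{return}$ and $\mathsf{bind}$ for $T=\mathsf{PProb}$, together with

$$\begin{aligned}
\mathsf{hide}&:\tau\to\mathsf{Residual}\,\tau, & \mathsf{bind}_R&:\mathsf{Residual}\,\tau\times(\tau\to\tau')\to\tau',\\
\mathsf{primal}&:\mathsf{Prob}\,\tau\to\mathsf{PProb}\,\tau, & \mathsf{residual}&:\mathsf{Residual}(\mathsf{Prob}\,\tau)\to\mathsf{PProb}\,\tau.
\end{aligned}$$

In [1], information-flow conditions restrict the last three constants. We will not need those conditions.

An *interpretation* $i$ assigns a space $[\![\tau]\!]_i$ to each type, respecting products and function types, and a value to each constant. Terms then have their usual denotations $[\![u]\!]_i$. The standard interpretation $[\![\cdot]\!]$ of $\lambda_P$ reads $\mathsf{Prob}$ as the monad $P$.

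**Logical Relations.** Fix finitely many interpretations $i$. A *relation* $W$ assigns to each type a space $W\tau$ with maps $w\mapsto w_i\in[\![\tau]\!]_i$, called its *legs*. We require $W(\tau\times\tau')=W\tau\times W\tau'$, with componentwise legs, and

$$W(\tau\to\tau')=\bigl\{(F,(f_i)_i)\ \big|\ F(w)_i=f_i(w_i)\text{ for all }w\in W\tau\text{ and all }i\bigr\},\tag{3.1}$$

with legs $f_i$. Here $F$ ranges over maps $W\tau\to W\tau'$, and $f_i$ over $[\![\tau\to\tau']\!]_i$. When the condition in (3.1) holds, we say that $F$ *lifts* $(f_i)_i$.

A tuple of values is *related* if it is the tuple of legs of an element of $W\tau$. Thus a tuple of functions is related exactly when it has a lift. A closed term is related if its denotations are.

In [1], an element of $W\tau$ is stored as its legs followed by a proof value. At a function type the proof value is a map $\tilde f$, which corresponds to the lift $F(w)=((f_i(w_i))_i,\tilde f(w))$. Conversely, $\tilde f$ is the last component of $F$. The two presentations are therefore isomorphic and relate the same tuples.

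**Lemma 1 (Abstraction).** *A closed term is related if every constant occurring in it is related.*

**Computations and Their Laws.** Let $\Omega$ be the space of seeds and $U$ the uniform distribution on $[0,1]$. Seed splitting is a map $s\mapsto(s_0,s_1)$ that sends $U$ to $U\otimes U$. A *computation* $m$ over a space $X$ is of one of three kinds.

| Kind | $\mathrm{ret}\,x$ | $m\gg\!=k$ | Law $\overline m\in PX$ |
|---|---|---|---|
| Measure, $PX$ | $\delta_x$ | bind of $P$ | $m$ |
| Sampler, $X^\Omega$ | $s\mapsto x$ | $s\mapsto k(m(s_0))(s_1)$ | $m_*U$ |
| Seeded measure, $(PX)^\Omega$ | $s\mapsto\delta_x$ | $s\mapsto\{x\leftarrow m(s_0);\ k(x)(s_1)\}$ | $U\gg\!=m$ |

In [1], programs use $\Omega=\mathbb R$, while proof values use $\Omega=[0,1]$. In the latter case we clamp $s_0$ and $s_1$ to $[0,1]$, which preserves their joint law. We compare computations only through their laws, so the two choices need no further distinction.

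Let $a$ be a computation over $W\tau$, and let $m$ be a computation over $[\![\tau]\!]_i$, possibly of another kind. We write

$$a\triangleright_i m\quad\text{if the $i$th leg pushes }\overline a\text{ forward to }\overline m.$$

A type constructor $T$ is *given by laws* in $W$ if the following hold, with kinds and conditions that do not depend on $\tau$.

1. Each $[\![T\tau]\!]_i$ is a finite product of spaces of computations over $[\![\tau]\!]_i$, and $\mathsf{return}$ and $\mathsf{bind}$ act componentwise.
2. $W(T\tau)$ is the space of all tuples of legs $x_i$ and finitely many computations over $W\tau$, called *witnesses*, that satisfy a given list of conditions. Each condition has the form "$a\triangleright_i m$" or "$\overline a$ has mass one", where $a$ is a witness and $m$ is a component of $x_i$.

**Lemma 2 (Soundness of Return and Bind).** *If $T$ is given by laws, then its constants $\mathsf{return}$ and $\mathsf{bind}$ are related at all types.*

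## 4 Couplings of Higher-Order Programs

**Coupling Transformation.** The factorized coupling transformation $\mathcal C^*$ translates $\lambda_P$ into $\lambda_{PP}$. It replaces $\sigma$ by $\sigma\times\mathsf{Residual}\,\sigma$, replaces $\mathsf{Prob}$ by $\mathsf{PProb}$, and replaces each primitive $p$ by a supplied closed term $\mathcal C^*\{p\}$. The erasure $\mathcal E$ translates back to $\lambda_P$ by dropping the factorization annotations (§5).

Both transformations preserve the λ-calculus structure, so $[\![u]\!]_C:=[\![\mathcal E\{\mathcal C^*\{u\}\}]\!]$ is an interpretation. Its clauses are those of [1, §5.1 and Appendix E] with the annotations removed. It reads $\mathsf{Prob}$ as the monad $P$, and

$$[\![\sigma]\!]_C=[\![\sigma]\!]^2,\qquad[\![c]\!]_C=(c,c),\qquad[\![\mathsf{if}]\!]_C((b_A,b_B),x,y)=M_\tau(b_A\,?\,x:y,\ b_B\,?\,x:y).\tag{4.1}$$

The *merge* $M_\tau$ is given at base types by $M_\sigma((x_A,x_B),(y_A,y_B))=(x_A,y_B)$, and at compound types by

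$$\begin{aligned}
M_{\tau\times\tau'}(u,v)&=\bigl(M_\tau(\mathrm{fst}\,u,\mathrm{fst}\,v),\ M_{\tau'}(\mathrm{snd}\,u,\mathrm{snd}\,v)\bigr),\\
M_{\tau\to\tau'}(u,v)&=\lambda z.\,M_{\tau'}(u\,z,v\,z),\\
M_{\mathsf{Prob}\,\tau}(u,v)&=\{x\leftarrow u;\ y\leftarrow v;\ \mathsf{return}\ M_\tau(x,y)\}.
\end{aligned}\tag{4.2}$$

**Coupling Logical Relation.** This relation connects $C$ with two copies $A,B$ of the standard interpretation.

- $W\sigma=[\![\sigma]\!]^2$, with legs $\mathrm{fst}$, $\mathrm{snd}$, and the identity.
- An element of $W(\mathsf{Prob}\,\tau)$ has legs $\mu_A,\mu_B,\mu_C$ and one witness. The witness is a measure $a$ of mass one with $a\triangleright_i\mu_i$ for $i=A,B,C$.

The related triples form the set $R_{\mathcal C}(\tau)$ of [1]. By definition, $\mathsf{Prob}$ is given by laws.

**Lemma 3 (Soundness of Merge).** *For every type $\tau$ of $\lambda_P$, we have $(\mathrm{fst},\mathrm{snd},M_\tau)\in R_{\mathcal C}(\tau\times\tau\to\tau)$.*

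**Theorem 1 (Soundness of Coupling).** *Let $u:\tau$ be a closed term of $\lambda_P$. If $([\![p]\!],[\![p]\!],[\![p]\!]_C)\in R_{\mathcal C}(\tau_p)$ for every primitive $p$ in $u$, then $([\![u]\!],[\![u]\!],[\![u]\!]_C)\in R_{\mathcal C}(\tau)$.*

## 5 Partial Evaluation of Coupled Programs

**Erasure and Seeding.** The erasure $\mathcal E$ and the partial probability evaluation $\mathcal S$ of [1, §5] define two interpretations of $\lambda_{PP}$, namely $[\![u]\!]_E:=[\![\mathcal E\{u\}]\!]$ and $[\![u]\!]_S:=[\![\mathcal S\{u\}]\!]$. Both are standard on base types, literals, and $\mathsf{if}$. Both read $\mathsf{Residual}\,\tau$ as $\tau$, $\mathsf{hide}$ as the identity, and $\mathsf{bind}_R$ as application.

The interpretation $E$ reads both $\mathsf{Prob}$ and $\mathsf{PProb}$ as $P$. It reads $\mathsf{primal}$ and $\mathsf{residual}$ as identities, and a primitive $q$ as $[\![q]\!]$.

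The interpretation $S$ uses a supplied implementation $\mathcal S\{q\}$ of each primitive. With $X=[\![\tau]\!]_S$, it has

$$\begin{aligned}
[\![\mathsf{Prob}\,\tau]\!]_S&=PX\times X^\Omega, & [\![\mathsf{PProb}\,\tau]\!]_S&=(PX)^\Omega,\\
[\![\mathsf{primal}]\!]_S(\mu,f)&=\delta\circ f, & [\![\mathsf{residual}]\!]_S(\mu,f)&=(s\mapsto\mu).
\end{aligned}$$

Return and bind act componentwise, as in the table of §3.

**Seeding Logical Relation.** This relation connects $E$ and $S$.

- $W\sigma=[\![\sigma]\!]$ with identity legs, and $W(\mathsf{Residual}\,\tau)=W\tau$.
- An element of $W(\mathsf{Prob}\,\tau)$ has legs $\nu$ and $(\mu,f)$. Its witnesses are a measure $a$ and a sampler $g$ such that
$$a\triangleright_E\nu,\qquad a\triangleright_S\mu,\qquad g\triangleright_E\nu,\qquad g\triangleright_S f.\tag{5.1}$$
- An element of $W(\mathsf{PProb}\,\tau)$ has legs $\nu$ and $m$. Its witness is a seeded measure $a$ with $a\triangleright_E\nu$ and $a\triangleright_S m$.

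The related pairs form the set $R_{\mathcal S}(\tau)$ of [1]. By definition, $\mathsf{Prob}$ and $\mathsf{PProb}$ are both given by laws.

**Theorem 2 (Soundness of Seeding).** *Let $u:\tau$ be a closed term of $\lambda_{PP}$. If $([\![q]\!],[\![\mathcal S\{q\}]\!])\in R_{\mathcal S}(\tau_q)$ for every primitive $q$ in $u$, then $([\![u]\!]_E,[\![u]\!]_S)\in R_{\mathcal S}(\tau)$.*

## 6 Composing with Inference and AD

**Soundness of Inference and AD.** Write $\mathbf{expect}(\mu):=\int x\,\mu(\mathrm dx)$. Expectations are absolutely convergent integrals, and an assumption that mentions one includes its existence.

An inference macro $\mathcal I$ is *sound* on a term $v:\mathsf{Prob}\,\mathsf{Real}$ if $\mathcal I\{v\}$ and $v$ have the same expectation in every environment. An automatic differentiation (AD) macro $\mathcal D$ is *sound* on a term $v:\mathsf{Real}^n\to\mathsf{Prob}\,\mathsf{Real}$ if, for every environment $\gamma$ and point $\varepsilon$,

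$$\mathbf{expect}\bigl([\![\mathcal D\{v\}]\!](\gamma)(\varepsilon)\bigr)=\nabla_\varepsilon\,\mathbf{expect}\bigl([\![v]\!](\gamma)(\varepsilon)\bigr).$$

**Gradient Inference Macro.** The difference estimator and the gradient estimator of [1] are

$$\mathcal G_\Delta\{t\}:=\lambda\vartheta.\,\bigl\{s\leftarrow\mathsf{seed};\ \mathcal I\{(x,y)\leftarrow\mathcal S\{\mathcal C^*\{t\}\}\,\vartheta\,s;\ \mathsf{return}\,(y-x)\}\bigr\},\tag{6.1}$$

$$\mathcal G\{t\}:=\lambda\theta.\ \mathcal D\bigl\{\lambda\varepsilon.\ \mathcal G_\Delta\{t\}\,((\theta_j,\theta_j+\varepsilon_j))_{j=1}^n\bigr\}\,(0,\dots,0),\tag{6.2}$$

where $[\![\mathsf{seed}]\!]=U$.

**Theorem 3 (Soundness of Gradient Inference; [1, Theorem 4]).** *Let $t:\mathsf{Real}^n\to\mathsf{Prob}\,\mathsf{Real}$ be a closed term of $\lambda_P$. Assume that:*

- **(H1)** *every primitive $p$ in $t$ satisfies $([\![p]\!],[\![p]\!],[\![\mathcal E\{\mathcal C^*\{p\}\}]\!])\in R_{\mathcal C}(\tau_p)$;*
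- **(H2)** *every primitive $q$ in $\mathcal C^*\{t\}$ satisfies $([\![q]\!],[\![\mathcal S\{q\}]\!])\in R_{\mathcal S}(\tau_q)$;*
- **(H3)** *$\mathcal I$ and $\mathcal D$ are sound on the terms to which (6.1) and (6.2) apply them.*

*Then, at every $\theta\in\mathbb R^n$ near which $\ell$ is defined,*

$$\mathbf{expect}\bigl([\![\mathcal G\{t\}]\!](\theta)\bigr)=\nabla\ell(\theta).$$

**Remark 1 (The Seeding Hypothesis).** The printed statement in [1] imposes the condition in (H2) on the primitives of $t$. Its proof applies [1, Theorem 3] to $\mathcal C^*\{t\}$, which requires (H2) as written here.

Read literally, the printed version fails. Let $t$ be a single primitive $p$ with $[\![p]\!](\theta)=\delta_\theta$, and set

$$\mathcal S\{p\}=\lambda x.\,(\mathsf{return}\,x,\ \lambda s.x),\qquad\mathcal C^*\{p\}=\lambda(x,\bar y).\ \mathsf{return}\,\bigl(x,\ \mathsf{bind}_R(\bar y,\lambda y.\,\mathsf{hide}(q\,y))\bigr),$$

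where $[\![q]\!]=\mathrm{id}$ but $\mathcal S\{q\}=\lambda y.0$. The primitive $p$ meets both conditions, since in each relation it has the denotations of $\mathsf{return}$. With $\mathcal I$ the identity, the difference estimator returns $-\theta$ for every $\varepsilon$. Its derivative in $\varepsilon$ is $0$, whereas $\ell'(\theta)=1$.

Our proof also works under the weaker assumption that each closed term $\mathcal C^*\{p\}$, for $p$ in $t$, is related in $R_{\mathcal S}$. One then treats these subterms as constants.

## 7 Related Work

**Gradient Inference.** The languages, transformations, relations, and main theorem are due to Arya et al. [1]. Theorems 1 and 2 are closed-term forms of the fundamental lemmas in their appendices. The concluding calculation in Appendix D follows theirs.

**Logical Relations.** Lemma 1 is the classical fundamental lemma in its proof-relevant form, an instance of sconing or gluing [4, 5]. General methods for relating monadic semantics are given by Goubault-Larrecq, Lasota, and Nowak [6] and by Katsumata [7]. Sato et al. [8] use spans whose morphisms carry a measurable choice of witnesses, and our lifts are morphisms of that kind. We claim none of these techniques as new. The contribution here is the reduction of the proof in [1] to Lemma 1 through (O1) and (O2).

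**Seeded Computations.** Maps from computations to measures that preserve return and bind are central to the inference representations of Ścibior et al. [3]. Seed splitting is also standard; see Dash et al. [9] for a treatment in quasi-Borel spaces. Equation (A.1) is a familiar fact in both settings.

## 8 Limitations

**Semantic Setting.** We use the measure monad in which [1, Theorem 4] is stated. The supplement of [1] also sketches extensions with signed weights and an extra constant for score estimators. We do not formalize those extensions.

**Inference and AD.** As in [1], (H3) is an assumption that must be checked for each choice of algorithms.

## 9 Conclusion

Given sound primitives, inference, and differentiation, the unbiasedness of gradient inference follows from the abstraction lemma and two properties of measures. Independent draws commute, which justifies seeding. An unused draw of mass one can be deleted, which justifies merging. The information-flow conditions play no part in unbiasedness.

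## A Deferred Material for §3: Proofs of the General Lemmas

**Proof of Lemma 1.** Identify a context $\Gamma$ with the product of its types. By induction on a term $\Gamma\vdash u:\tau$ with related constants, we find a lift $F_u:W\Gamma\to W\tau$ of $([\![u]\!]_i)_i$.

A variable is lifted by a projection, and a related constant by a constant map. Pairs and projections are lifted componentwise. For an application $u\,v$, apply the first component of $F_u(\gamma)$ to $F_v(\gamma)$; the legs are correct by (3.1). For an abstraction, put

$$F_{\lambda x.u}(\gamma):=\bigl(F_u(\gamma,-),\ ([\![u]\!]_i(\gamma_i,-))_i\bigr).$$

This pair satisfies (3.1) because $F_u$ is a lift. All these functions are maps by (F1). The case of empty $\Gamma$ is the lemma. ∎

**Proof of Lemma 2.** Write $\overline k(x):=\overline{k(x)}$. For each kind of computation,

$$\overline{\mathrm{ret}\,x}=\delta_x,\qquad\overline{m\gg\!=k}=\overline m\gg\!=\overline k.\tag{A.1}$$

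The first identity holds because $U$ has mass one. For seeded measures, splitting the seed and exchanging two independent draws gives

$$\begin{aligned}
\overline{m\gg\!=k}&=\{s_0\leftarrow U;\ s_1\leftarrow U;\ x\leftarrow m(s_0);\ k(x)(s_1)\}\\
&=\{s_0\leftarrow U;\ x\leftarrow m(s_0);\ s_1\leftarrow U;\ k(x)(s_1)\}=\overline m\gg\!=\overline k.
\end{aligned}$$

The other two kinds reduce to this one through $\mu\mapsto(s\mapsto\mu)$ and $f\mapsto\delta\circ f$, which preserve binds and laws.

To lift $\mathsf{return}$, send $w$ to the tuple with legs $[\![\mathsf{return}]\!]_i(w_i)$ and with every witness equal to $\mathrm{ret}\,w$. The laws involved are $\delta_w$ and $\delta_{w_i}$, so every condition holds.

To lift $\mathsf{bind}$, take $z\in W(T\tau)$ and $(K,(K_i)_i)\in W(\tau\to T\tau')$. Give the output the legs $[\![\mathsf{bind}]\!]_i(z_i,K_i)$. For each witness $a$ of $z$, give it the witness $a\gg\!=h$, where $h(w)$ is the corresponding witness of $K(w)$. This assignment is a map by (F1) and (F2). It remains to check the conditions.

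A mass-one condition is preserved by (A.1). For a condition $a\triangleright_i m$, let $k$ be the component of $K_i$ corresponding to $m$. Since $K(w)_i=K_i(w_i)$, the same condition on $K(w)$ says that $h(w)\triangleright_i k(w_i)$. Write $\pi$ for the $i$th leg at either type. By (A.1) and the monad laws,

$$\pi_*\overline{a\gg\!=h}=\{w\leftarrow\overline a;\ \pi_*\overline h(w)\}=\{w\leftarrow\overline a;\ \overline k(\pi w)\}=(\pi_*\overline a)\gg\!=\overline k=\overline m\gg\!=\overline k=\overline{m\gg\!=k}.$$

Hence the output satisfies the condition. ∎

## B Deferred Material for §4: Proof of Soundness of Coupling

**Proof of Lemma 3.** We use induction on $\tau$. At a base type, $M_\sigma$ is itself a lift of $(\mathrm{fst},\mathrm{snd},M_\sigma)$.

Let $\tau$ be compound. For each smaller type $\rho$, add a constant $\mathsf{mix}_\rho$ whose denotations in $A,B,C$ are $\mathrm{fst},\mathrm{snd},M_\rho$. These constants are related by the induction hypothesis. Let $e$ be the closed term that abstracts $(u,v)$ in the appropriate right-hand side of (4.2), with $\mathsf{mix}$ in place of $M$. By Lemmas 1 and 2, the denotations of $e$ have a lift $F$.

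By construction, $[\![e]\!]_C=M_\tau$. At product and function types, $[\![e]\!]_A=\mathrm{fst}$ and $[\![e]\!]_B=\mathrm{snd}$. At a measure type, if $\mu$ and $\nu$ have mass one, then

$$[\![e]\!]_A(\mu,\nu)=\{x\leftarrow\mu;\ y\leftarrow\nu;\ \delta_x\}=\mu,\qquad[\![e]\!]_B(\mu,\nu)=\{x\leftarrow\mu;\ y\leftarrow\nu;\ \delta_y\}=\nu.$$

Condition (3.1) evaluates these functions only at legs. The legs have mass one, because they are pushforwards of the witness. In every case, therefore, $F$ lifts $(\mathrm{fst},\mathrm{snd},M_\tau)$. ∎

**Proof of Theorem 1.** By Lemma 1, it suffices to check the constants. A literal $c$ is related through $(c,c)\in W\sigma$. Primitives are related by assumption, and $\mathsf{return}$ and $\mathsf{bind}$ by Lemma 2.

For $\mathsf{if}$, let $F$ be the lift from Lemma 3, and consider the map

$$((b_A,b_B),w,w')\mapsto F(b_A\,?\,w:w',\ b_B\,?\,w:w').$$

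Its $A$-leg is $b_A\,?\,w_A:w'_A$ and its $B$-leg is $b_B\,?\,w_B:w'_B$. By (4.1), its $C$-leg is $[\![\mathsf{if}]\!]_C((b_A,b_B),w_C,w'_C)$. So it is the required lift. ∎

## C Deferred Material for §5: Proof of Soundness of Seeding

**Proof of Theorem 2.** Again we check the constants and apply Lemma 1. Literals are related by definition, primitives by assumption, and both forms of $\mathsf{return}$ and $\mathsf{bind}$ by Lemma 2. The constants $\mathsf{hide}$, $\mathsf{bind}_R$, and $\mathsf{if}$ are lifted by the identity, application, and the ordinary conditional.

Now take an element of $W(\mathsf{Prob}\,\tau)$, in the notation of (5.1).

- For $\mathsf{primal}$, send it to the legs $\nu$ and $\delta\circ f$, with witness $\delta\circ g$.
- For $\mathsf{residual}$, send it to the legs $\nu$ and $s\mapsto\mu$, with witness $s\mapsto a$.

These operations are maps and leave laws unchanged. The two conditions required in each case are therefore among those in (5.1). ∎

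## D Deferred Material for §6: Proof of the Main Theorem

**Proof of Theorem 3.** Take $\theta,\theta'$ at which $\ell$ is defined. Put

$$\vartheta:=((\theta_j,\theta'_j))_{j=1}^n,\qquad u:=\mathcal C^*\{t\},\qquad m:=[\![u]\!]_S(\vartheta).$$

In the coupling relation, $\vartheta$ is an element of $W(\mathsf{Real}^n)$ with legs $\theta,\theta',\vartheta$. By (H1) and Theorem 1, the measures $[\![t]\!](\theta)$, $[\![t]\!](\theta')$, and $[\![t]\!]_C(\vartheta)$ are related. The legs at $\mathsf{Real}$ are $\mathrm{fst}$, $\mathrm{snd}$, and the identity. Hence $[\![t]\!]_C(\vartheta)$ has marginals $[\![t]\!](\theta)$ and $[\![t]\!](\theta')$.

The term $u$ has type $\rho^n\to\mathsf{PProb}\,\rho$, where $\rho=\mathsf{Real}\times\mathsf{Residual}\,\mathsf{Real}$. In the seeding relation, both legs at $\rho$ are identities. So (H2) and Theorem 2 give

$$\overline m=[\![u]\!]_E(\vartheta)=[\![t]\!]_C(\vartheta).$$

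In particular, $y-x$ is integrable under $\overline m$, with integral $\ell(\theta')-\ell(\theta)$.

Let $\iota(s)$ be the denotation of the subterm $\mathcal I\{\cdots\}$ of (6.1) at $(\vartheta,s)$. Then $[\![\mathcal G_\Delta\{t\}]\!](\vartheta)=U\gg\!=\iota$, and this measure has an expectation by the assumption on $\mathcal D$. Iterated integration and the soundness of $\mathcal I$ give

$$\begin{aligned}
\mathbf{expect}\bigl([\![\mathcal G_\Delta\{t\}]\!](\vartheta)\bigr)&=\int\mathbf{expect}(\iota(s))\,U(\mathrm ds)\\
&=\iint(y-x)\;m(s)(\mathrm dx,\mathrm dy)\,U(\mathrm ds)=\ell(\theta')-\ell(\theta).
\end{aligned}$$

Finally, take $\theta'=\theta+\varepsilon$ for small $\varepsilon$. By (6.2) and the soundness of $\mathcal D$,

$$\mathbf{expect}\bigl([\![\mathcal G\{t\}]\!](\theta)\bigr)=\nabla_\varepsilon\bigl[\ell(\theta+\varepsilon)-\ell(\theta)\bigr]_{\varepsilon=0}=\nabla\ell(\theta).\qquad∎$$
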